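\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\plain}{\textup{\textsf{proj-SGA}}}
\newcommand{\fast}{\textup{\textsf{proj-SGA++}}}

\title{\bf Critical Step Sizes for Semi-Dual Gradient Methods\\ in Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Srinivasan and Jiang maximise the semi-dual of entropic optimal transport over potentials bounded by $B$ using projected gradient ascent, with and without Nesterov momentum. Their guarantees use step sizes that are exponentially small in $B$, and require an exponential moment of the cost. We determine how far these guarantees can be improved for constant step sizes, $B\ge1$, and all non-negative integrable costs. With momentum, the critical step size is of order $1/B$. Above this order there is no uniform rate, and we construct trajectories that never converge even though the cost is zero. Below it, the accelerated rate holds with no exponential factor. As a result, the worst-case error of the best-tuned method after $N\ge B^{3/2}$ iterations is $\Theta(B^3/N^2)$. Without momentum, the critical step size is exactly $2$, for every $B$. Each fixed smaller step size gives error $O(B^2/N)$, and each larger one admits a periodic orbit.
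\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be probability distributions over $\cX,\cY\subseteq\mathbb{R}^d$, and let $c$ be a cost function. For a parameter $\varepsilon>0$, the entropic optimal transport (eOT) problem asks for the coupling $\pi^\star$ of $\mu$ and $\nu$ that minimises
\[
\iint c\,\rd\pi+\varepsilon\cdot\KL(\pi\|\mu\otimes\nu).
\]
The usual solver is the Sinkhorn algorithm \citep{cuturi}. An alternative is to maximise the \emph{semi-dual} $J$, a concave functional of a single potential on $\cY$, by a gradient method \citep{genevay}.

\citet{sj} develop this alternative over continuous spaces. They take gradients in $L^2(\nu)$ and project onto the potentials bounded by $B$. They call this method \plain{}, and they call its version with Nesterov momentum \fast{}. Their analysis rests on the smoothness constant
\[
\lambda(B)=e^{2B}\cdot\mathbb{E}_{\mu\otimes\nu}\big[e^{c/\varepsilon}\big].
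\]
With step sizes $1/\lambda(B)$ and $1/\lambda(3B)$, their Theorems 3 and 4 bound the errors after $N$ iterations by $O(\lambda(B)/N)$ and $O(\lambda(3B)/N^2)$ times the squared initial distance in $L^2(\nu)$. In general $B$ has to be of order $\|c\|_\infty/\varepsilon$ for the constraint set to contain a solution, so these constants are exponential in $1/\varepsilon$. Their conclusion asks whether the bounded-cost condition behind this analysis can be removed.

The smoothness constant itself cannot be made subexponential. The curvature of $J$ is governed by the density of the current $\cY$-marginal relative to $\nu$, and this density can be exponentially large on a small set even when $c=0$. On the other hand, the curvature at the solution is at most $1$. This leaves a wide range for the step sizes that the two methods actually tolerate.

\paragraph{Summary of contributions}
We locate the critical constant step size of each method. Throughout, $B\ge1$, the cost is non-negative and $\mu\otimes\nu$-integrable, and worst cases are taken over all such problems and all feasible initial potentials.

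In Section~\ref{sec:momentum} we show that the critical step size $\eta$ of \fast{} is of order $1/B$. Once $\eta B$ exceeds an absolute constant, the worst-case error is at least $1/20$ at every iteration (Theorem~\ref{thm:bounce}). For such $\eta\le3$ we also construct a single trajectory that never converges. Its cost is zero, and its potential moves like a ball that bounces for ever. Conversely, when $\eta B$ is below a smaller absolute constant, the unmodified method has error $O(B^2/(\eta N^2))$ (Theorem~\ref{thm:fast}). Hence, for $N\ge B^{3/2}$, the accelerated guarantee can be improved to $O(B^3/N^2)$ and no further (Corollary~\ref{cor:fast}).

In Section~\ref{sec:plain} we show that the dependence of the step size on $B$ is caused by momentum. The critical step size of \plain{} is exactly $2$, the value suggested by linearising at the solution (Theorem~\ref{thm:plain}). Every fixed $\eta<2$ gives error $O(B^2/N)$. Without the projection, every $\eta<2$ still gives convergence of the couplings to $\pi^\star$ in relative entropy.

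\section{Background}

\paragraph{Notation}
We write $\clip_B(s)=\max\{-B,\min\{s,B\}\}$ and $\cS_B=\{\phi\in L^\infty(\nu):|\phi|\le B\}$. The choice $B=\infty$ means that there is no clipping. For $a,b>0$ let
\[
\kappa(b,a)=b\log(b/a)-b+a\ge0.
\]
Relations between functions hold almost everywhere. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants.

\subsection{The semi-dual and its gradient methods}

We assume throughout that $c\ge0$ and $c\in L^1(\mu\otimes\nu)$. For $\phi\in L^1(\nu)$ bounded above, define
\[
\phi^+(x)=\log\int e^{\phi(y)-c(x,y)/\varepsilon}\,\rd\nu(y),\qquad
J(\phi)=\int\phi\,\rd\nu-\int\phi^+\rd\mu .
\]
Jensen's inequality shows that $\phi^+\in L^1(\mu)$. Let $\pi_\phi$ have density $e^{\phi(y)-\phi^+(x)-c(x,y)/\varepsilon}$ with respect to $\mu\otimes\nu$. Its $\cX$-marginal is $\mu$, and we denote the density of its $\cY$-marginal with respect to $\nu$ by $a_\phi>0$. The functional $J$ is concave, and its $L^2(\nu)$-gradient is $1-a_\phi$.

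The optimal coupling is $\pi^\star=\pi_{\phi^\star}$, given by the same formula, for some $\phi^\star\in L^1(\nu)$ with $(\phi^\star)^+\in L^1(\mu)$ \citep[Sec.~4]{nutz}. Integrating the log-density gives
\[
J(\phi^\star)-J(\phi)=\KL(\pi^\star\|\pi_\phi).
\]
If $c$ is bounded, the oscillation of $\phi^\star$ is at most $\|c\|_\infty/\varepsilon$. We will use the following standard identity; see \citet{leger} for its role in the Sinkhorn algorithm.

\begin{lemma}\label{lem:identity}
Let $\phi,\phi'\in L^1(\nu)$ be bounded above, with $\phi-\phi'$ bounded below. Then
\begin{align*}
J(\phi')-J(\phi)&=\int(a_{\phi'}-1)(\phi-\phi')\,\rd\nu+\KL(\pi_{\phi'}\|\pi_\phi)\\
&\ge\int\big[(a_{\phi'}-1)(\phi-\phi')+\kappa(a_{\phi'},a_\phi)\big]\rd\nu .
\end{align*}
\end{lemma}

Both methods of \citet{sj} start from $\phi^0=\phi^{-1}\in\cS_B$ and iterate
\begin{equation}\label{eq:method}
\hat\phi^{n}=\phi^n+\beta_n(\phi^n-\phi^{n-1}),\qquad
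\phi^{n+1}=\clip_B\big(\hat\phi^n+\eta(1-a_{\hat\phi^n})\big).
\end{equation}
The method \plain{} has $\beta_n=0$. The method \fast{} has $\beta_0=0$ and, for $n\ge1$, the coefficients of \citet{fista}:
\[
\beta_n=\frac{t_n-1}{t_{n+1}},\qquad t_1=1,\qquad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2 .
\]
These satisfy
\begin{equation}\label{eq:tn}
t_{n+1}^2-t_{n+1}=t_n^2,\qquad \tfrac12\le t_{n+1}-t_n\le1,\qquad 0\le\beta_n\le1,\qquad 1-\beta_n\le\tfrac4{n+2}.
\end{equation}
We write $\pi^n=\pi_{\phi^n}$.

For $B<\infty$, $J$ is concave and $L^2(\nu)$-continuous on the weakly compact set $\cS_B$, so it attains its maximum there. We study the \emph{worst-case error}
\[
\sup_{\mu,\,\nu,\,c,\,\varepsilon,\ \phi^0\in\cS_B}\Big\{\max_{\cS_B}J-J(\phi^N)\Big\},
\]
denoted by $\cE_N(\eta,B)$ for \plain{} and by $\cE^{++}_N(\eta,B)$ for \fast{}. In all our examples $\phi^\star=0$, so their error equals $\KL(\pi^\star\|\pi^N)$.

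\subsection{Related work}

The closest work is \citet{sj}. Other analyses of momentum on the semi-dual avoid regions of high curvature in various ways. \citet{genans}, in the unbalanced discrete setting, adapts the step size to the current gradient and uses restarts. \citet{chenxu} add a descent test to a momentum version of the Sinkhorn algorithm, and report numerical instability when the test is omitted. They also describe an analysis of Nesterov's method on the preconditioned semi-dual, due to Gao, Qu, Ye and Udell, which assumes a warm start. Our results concern the unguarded iteration \eqref{eq:method} from an arbitrary feasible start.

Polynomial dependence on $\|c\|_\infty/\varepsilon$ is known for other algorithms on discrete spaces, including the Sinkhorn algorithm \citep{dgk}. \citet{jjst} reach primal accuracy $\varepsilon\delta$ in $\widetilde O(\|c\|_\infty/(\varepsilon\sqrt\delta))$ passes of a primal-dual method. Theorem~\ref{thm:fast} does not improve on that count: Corollary~\ref{cor:fast} shows that \fast{} needs order $B^{3/2}/\sqrt\delta$ iterations to guarantee a small semi-dual error $\delta$. Among methods without momentum, \citet{gnr} prove linear convergence of fixed-step gradient ascent for quadratic regularisation, and \citet{thibault} make over-relaxed Sinkhorn iterations globally convergent by adapting the relaxation parameter.

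Several ideas in our proofs have precedents. That a very large gradient coordinate guarantees a large improvement is central to \citet{ao} and \citet{alow}. They exploit it by modifying the update, whereas we only truncate the Lyapunov function. Our non-convergent trajectory comes from a covering argument of the kind used for bouncing balls \citep{holmes}. Cycles of the heavy-ball method on smooth objectives were found by \citet{lrp}. Finally, when $c=0$ and $\beta_n=0$, the density $a_\phi$ on a set of vanishing mass follows the Ricker map $a\mapsto ae^{\eta(1-a)}$, whose stability threshold $\eta=2$ is classical \citep{may}. Theorem~\ref{thm:plain} shows that this threshold survives any coupling through a cost function.

\section{The critical step size with momentum}\label{sec:momentum}

\subsection{A trajectory that never converges}

\begin{theorem}\label{thm:bounce}
There is an absolute constant $C_0$ with the following property. Let $c=0$, let $\mu$ be arbitrary, and let $\nu$ be atomless.
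\begin{enumerate}
\item[(a)] Let $0<\eta\le3$ and $C_0/\eta\le B\le\infty$. There is $\phi^0\in\cS_B$ from which \fast{} has $\KL(\pi^\star\|\pi^n)\ge1$ for infinitely many $n$. Moreover, for each $N\ge1$ there is $\phi^0\in\cS_B$ from which $\KL(\pi^\star\|\pi^N)\ge1$.
\item[(b)] Let $\eta\ge3$ and $1\le B\le\infty$. For each $N\ge1$ there is $\phi^0\in\cS_B$ from which \fast{} has $\KL(\pi^\star\|\pi^N)\ge1/20$. The same holds for \plain{}.
\end{enumerate}
\end{theorem}

Part (b) is ordinary linear instability. Part (a) covers arbitrarily small step sizes. With $B=\infty$, it shows that reducing the step size never makes Nesterov's method globally convergent on this problem, which the Sinkhorn algorithm solves in one iteration.

The mechanism is as follows. Start with a potential that is very negative on a small set. There $a_\phi\approx0$, so the potential rises with acceleration about $\eta$, and after travelling a distance of order $B$ its speed is of order $\sqrt{\eta B}$. It then meets the restoring force $\eta a_\phi$, which is exponential in the potential. If the speed is large, this force goes from negligible to overwhelming in one iteration. The rebound speed then depends on exactly where the last iterate lands, and it can exceed the incoming speed. We use this dependence to choose nested intervals of initial values on which every rebound is fast. The proof is in Appendix~\ref{app:bounce}.

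\subsection{A matching guarantee}

This mechanism needs $\sqrt{\eta B}$ to be large. The next theorem shows that there is no other obstruction.

\begin{theorem}\label{thm:fast}
Let $1\le B<\infty$ and $0<\eta\le10^{-6}/B$. Then, for every $N\ge1$,
\[
\cE_N^{++}(\eta,B)\le\frac{5\cdot10^4\,B^2}{\eta\,(N+1)^2}.
\]
\end{theorem}

Since $1-a_\phi\le1$, potentials can only rise slowly. They can still fall a distance $2B$ in one step, so the descent inequality used by \citet{fista} may fail. We therefore cap the kinetic term of the Lyapunov function pointwise, at a level of order $B$. A second difficulty is that $\hat\phi^n$ can lie far below $-B$. We handle this by comparing $\phi^{n+1}$ with the two preceding iterates, through the following lemma.

\begin{lemma}\label{lem:compare}
Let $\phi,f,g\in L^\infty(\nu)$ and $\delta>0$. Define $h=-\delta$ on the set where $g\ge\delta$ and $g-f\ge\delta$, and $h=\max\{-\delta,\,e^f-1-g\}$ elsewhere. Then
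\[
J(\phi+g)-J(\phi+f)\le\int(a_\phi h+g-f)\,\rd\nu .
\]
\end{lemma}

Lemma~\ref{lem:compare} and Theorem~\ref{thm:fast} are proved in Appendices~\ref{app:basic} and~\ref{app:fast}.

\subsection{The best possible rate}

Small step sizes are slow for a simple reason: a weakly coupled problem has a small gradient far from its solution. This gives the following bounds, proved in Appendix~\ref{app:slow}.

\begin{proposition}\label{prop:slow}
For all $1\le B<\infty$, $\eta>0$ and $N\ge1$,
\[
\cE_N(\eta,B)\ge\frac1{40}\min\Big\{B,\frac{B^2}{\eta N}\Big\},\qquad
\cE^{++}_N(\eta,B)\ge\frac1{40}\min\Big\{B,\frac{B^2}{\eta N^2}\Big\}.
\]
\end{proposition}

\begin{corollary}\label{cor:fast}
For $1\le B<\infty$ and $N\ge B^{3/2}$, we have $\inf_{\eta>0}\cE_N^{++}(\eta,B)\asymp B^3/N^2$.
\end{corollary}

Indeed, Theorem~\ref{thm:fast} with $\eta=10^{-6}/B$ gives the upper bound. For the lower bound, use Proposition~\ref{prop:slow} when $\eta<C_0/B$. When $\eta\ge C_0/B$, Theorem~\ref{thm:bounce} gives an error of at least $1/20\ge B^3/(20N^2)$. Note that the step size in the corollary may depend on both $B$ and $N$.

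\section{The critical step size without momentum}\label{sec:plain}

\begin{theorem}\label{thm:plain}
Consider \plain{}. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] If $1\le B<\infty$ and $0<\eta<2$, then for every $N\ge1$,
\[
\cE_N(\eta,B)\le\frac{CB^2}{\eta(2-\eta)^2N}.
\]
\item[(b)] If $B=\infty$, $\phi^0\in L^\infty(\nu)$ and $0<\eta<2$, then $\KL(\pi^\star\|\pi^n)\to0$ and
\[
\sum_{n\ge0}\|a_{\phi^n}-1\|_{L^1(\nu)}^2\le\frac{C\cdot\KL(\pi^\star\|\pi^0)}{\eta(2-\eta)} .
\]
The convergence also holds when $\eta$ is a positive measurable function on $\cY$ with $\sup\eta<2$.
\item[(c)] If $\eta>2$, $c=0$ and $\nu$ is atomless, then for every $1\le B\le\infty$ there is an orbit of period two on which $\KL(\pi^\star\|\pi^n)$ is a positive constant.
\end{enumerate}
\end{theorem}

The iteration in part (b) is the $\chi^2$ instance of the \textsf{$\Phi$-match} update of \citet{sj}. Their \textsf{SGA} update is obtained by using the step $\eta\,\nu(y)$ at the point $y$, where $\nu(y)$ is the density of $\nu$. Thus \textsf{SGA} converges whenever $\eta\sup_y\nu(y)<2$, and part (c) with a uniform density shows that the constant $2$ is sharp.

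Part (a) with $\eta=1$, Proposition~\ref{prop:slow} for $\eta\le3$, and Theorem~\ref{thm:bounce}(b) for $\eta\ge3$ give the analogue of Corollary~\ref{cor:fast}.

\begin{corollary}
For $1\le B<\infty$ and $N\ge B^2$, we have $\inf_{\eta>0}\cE_N(\eta,B)\asymp B^2/N$.
\end{corollary}

\paragraph{A Lyapunov function for large steps}
Without clipping, Lemma~\ref{lem:identity} bounds the gain of one step from below by the integral of $\eta(a-1)(b-1)+\kappa(b,a)$, where $a$ and $b$ are consecutive marginal densities. This integrand can be negative when $\eta>1$. The key fact is that, up to $\eta=2$, it is non-negative modulo a telescoping term. For $a>0$ let $R(a)=4a-3-2\log a$, which is at least $R(1/2)>0$, and define
\[
S(a)=\begin{cases}\min\{1,\sqrt{R(a)}\},&a\le1,\\ \min\{8/3,\sqrt{R(a)}\},&a\ge1,\end{cases}
\qquad V(a)=a-S(a).
\]

\begin{lemma}\label{lem:scalar}
For all $a,b>0$,
\begin{equation}\label{eq:scalar}
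2(a-1)(b-1)+\kappa(b,a)+V(a)\ge V(b).
\end{equation}
If $a,b\le1$, the left side is also non-negative. The function $V$ is non-positive on $(0,1]$ and non-decreasing on $[1,\infty)$, and $|V(a)|\le2\min\{|a-1|,|a-1|^2\}$.
\end{lemma}

Lemma~\ref{lem:scalar} and Theorem~\ref{thm:plain} are proved in Appendix~\ref{app:plain}.

\section{Conclusion}

The exponential smoothness constant of the semi-dual does not determine the step sizes that gradient methods can use. Plain ascent tolerates every step size below $2$. Momentum lowers the threshold to order $1/B$, and the constant in the resulting worst-case rate is of order $B^3$.

These results have some limits. The lower bounds concern the iteration \eqref{eq:method} with a constant step size, and are not oracle lower bounds. The upper bounds use the radius $B$ in place of the initial $L^2(\nu)$ distance. The absolute constants have not been optimised, and $C_0$ in particular is very large. We have not treated the endpoint $\eta=2$, and we do not know whether the non-convergent initial values in Theorem~\ref{thm:bounce} have positive measure.

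\appendix
\section{Proofs}

\subsection{Proofs of the inequalities for the semi-dual}\label{app:basic}

\subsubsection{Proof of Lemma~\ref{lem:identity}}
\begin{proof}
The log-density of $\pi_{\phi'}$ with respect to $\pi_\phi$ is $(\phi'-\phi)(y)-(\phi'^+-\phi^+)(x)$. Its negative part is $\pi_{\phi'}$-integrable, as for any two probability measures. The second term is integrable and the first is bounded above, so both are $\pi_{\phi'}$-integrable. Hence
\[
\KL(\pi_{\phi'}\|\pi_\phi)=\int a_{\phi'}(\phi'-\phi)\,\rd\nu-\int(\phi'^+-\phi^+)\,\rd\mu,
\]
which rearranges to the identity. The inequality follows from data processing, since $\int\kappa(a_{\phi'},a_\phi)\,\rd\nu$ is the KL divergence between the $\cY$-marginals.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
For every real $m\ge-\delta$ we have, pointwise,
\[
e^f-e^{g+m}+m\le h .
\]
Where $h\ge e^f-1-g$, this follows from $e^{g+m}\ge1+g+m$. Where $g\ge\delta$ and $g-f\ge\delta$, the left side is non-increasing in $m\ge-\delta$, so it is at most $e^f-e^{g-\delta}-\delta\le-\delta$.

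Let $\mathbb{E}_x$ denote expectation under $\pi_\phi(\cdot\,|\,x)$. Choosing $m=\mathbb{E}_xh\ge-\delta$ and taking expectations gives $\log\mathbb{E}_xe^f-\log\mathbb{E}_xe^g\le\mathbb{E}_xh$. The left side is $(\phi+f)^+(x)-(\phi+g)^+(x)$. Integrating against $\mu$ proves the claim.
\end{proof}

\subsection{Proofs for the statements in Section~\ref{sec:momentum}}

\subsubsection{Proof of Theorem~\ref{thm:bounce}}\label{app:bounce}

We first reduce part (a) to a scalar recursion, and then prove three lemmas about it. Let $0<\eta\le3$, and fix
\[
U=10^{10},\qquad \Lambda=10^7U.
\]
Choose $m\in(0,1/4)$ with $m(1-m)=\eta/\Lambda$, and set
\[
\gamma=\frac{\eta}{1-m}=m\Lambda\in[\eta,4],\qquad n_1=\lceil2\cdot10^4\,U/\gamma\rceil .
\]
Take a set $A$ with $\nu(A)=m$, and consider the potentials $\phi=u\cdot(\mathbf 1_A-m)$ for $u\in\mathbb{R}$. They satisfy $|\phi|\le|u|$, and $a_\phi=e^u/(1-m+me^u)$ on $A$. Since $1-a_\phi$ has mean zero and is constant on $A$ and on its complement, the unclipped iteration preserves this family. It becomes
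\begin{equation}\label{eq:ball}
\hat u_n=u_n+\beta_nv_n,\qquad v_{n+1}=\beta_nv_n+\gamma-k(\hat u_n),\qquad u_{n+1}=u_n+v_{n+1},
\end{equation}
where $v_0=0$ and $k(u)=\Lambda me^u/(1-m+me^u)$. All iterates are continuous functions of the initial value $\xi=u_0$. We check at the end that clipping is never active.

Define $\ell$ by $k(\ell)=1$. Then $e^\ell=(1-m)/(\gamma-m)\in[1/(2\gamma),2/\gamma]$, so $|\ell|\le9/\gamma$. Also
\begin{equation}\label{eq:wall}
k(\ell+s)=\frac{\Lambda e^s}{\Lambda-1+e^s}\le2e^s\quad\text{for all }s,\qquad k(\ell+s)\ge\frac\Lambda2\quad\text{for }s\ge\frac U4 .
\end{equation}
Call $u$ \emph{deep} if $u\le\ell-U^2/(10\gamma)$. For deep $u$,
\begin{equation}\label{eq:deep}
\KL(\pi^\star\|\pi_\phi)=\log(1-m+me^u)-mu\ge m(-u-2)\ge\frac{U^2/10-9-2\gamma}{\Lambda}\ge1 .
\end{equation}

By \eqref{eq:tn}, $\beta_n\ge0.99$ for $n\ge n_1$. From \eqref{eq:ball},
\begin{equation}\label{eq:hatstep}
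\hat u_{j+1}-\hat u_j=\gamma-k(\hat u_j)+\beta_{j+1}v_{j+1}.
\end{equation}
Suppose $j$ runs over consecutive integers, all at least $n_1$, with $\hat u_j<\ell$ and $v_j\ge3$. By \eqref{eq:hatstep}, $\hat u_j$ increases by at least $1$ from each to the next. So \eqref{eq:wall} gives
\begin{equation}\label{eq:geometric}
\sum_jk(\hat u_j)\le\frac{2}{1-e^{-1}}\le4 .
\end{equation}

Given a compact interval $I$ of initial values and a time $s$, let $T(\xi)=\inf\{n\ge s:\hat u_n\ge\ell\}$. We use two kinds of pairs $(I,s)$.
\begin{itemize}
\item The pair is an \emph{approach} if $n_1\le T<\infty$ and $U/2\le v_T\le\Lambda/4$ throughout $I$, and there are marked points $\xi^-,\xi^+\in I$ with $T(\xi^+)\ge T(\xi^-)+2$.
\item The pair is a \emph{launch} if $s\ge n_1$, if $\ell-\Lambda\le u_s\le\ell-U$ throughout $I$, and if $v_s$ maps $I$ onto $[-2U,-U]$.
\end{itemize}

\begin{lemma}\label{lem:first}
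Let $I_0=[\ell-100\gamma n_1^2,\ \ell-2\gamma n_1^2]$, with left endpoint $\xi^+$ and right endpoint $\xi^-$. Then $(I_0,0)$ is an approach, $T(\xi^-)\le7n_1$ and $T(\xi^+)>9n_1$. On $I_0$ we have $u_n\ge u_0$ for $n\le T$. At $\xi^+$, $u_n$ is deep for all $n\le9n_1$.
\end{lemma}

\begin{proof}
We have $v_n\le\gamma n$, and hence
\begin{equation}\label{eq:free}
u_n,\ \hat u_n\le\xi+\gamma M^2\qquad\text{whenever }n\le M\text{ and }M\ge3.
\end{equation}
Taking $M=n_1$ gives $T>n_1$. It also gives $k(\hat u_n)\le2e^{-\gamma n_1^2}\le2/(\gamma n_1^2)\le\gamma/2$ for $n\le n_1$. Let $K_n=\sum_{n_1\le j<n}k(\hat u_j)$. Since $n\beta_n\ge n-4$, induction in \eqref{eq:ball} yields
\[
v_n\ge\gamma n/10-K_n .
\]
If $n\le T$ and $K_j\le4$ for all $j<n$, then $v_j\ge U$ for $n_1\le j<n$, and \eqref{eq:geometric} gives $K_n\le4$. So $K_n\le4$ for all $n\le T$, while $K_n=0$ for $n\le n_1$. For $n\le T$ it follows that $v_n\ge\gamma n/11$ and $\hat u_n\ge u_n\ge\xi+\gamma n^2/22$.

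Therefore $T\le50n_1$ on $I_0$, and $T(\xi^-)\le7n_1$. Moreover $v_T\in[\gamma n_1/11,50\gamma n_1]\subset[U/2,\Lambda/4]$. The statements about $\xi^+$ follow from \eqref{eq:free} with $M=9n_1$.
\end{proof}

\begin{lemma}\label{lem:rebound}
If $(I,s)$ is an approach, there is a launch $(I',s')$ with $I'\subset I$ and $s'=T(\xi^-)+2$, such that $T=s'-1$ on $I'$.
\end{lemma}

\begin{proof}
At any point of $I$ where $\hat u_T=\ell$, we have $k(\hat u_T)=1$. Then \eqref{eq:ball} and \eqref{eq:hatstep} give
\begin{equation}\label{eq:graze}
v_{T+1}\ge U/3,\qquad \hat u_{T+1}\ge\ell+U/4 .
\end{equation}
Let $n=T(\xi^-)+1$. The continuous function $\max_{s\le j<n}\hat u_j$ is less than $\ell$ at $\xi^+$, and at least $\ell$ at $\xi^-$. Moving from $\xi^+$ towards $\xi^-$, let $\xi_2$ be the first point at which it equals $\ell$. At $\xi_2$ we have $T<n$ and $\hat u_T=\ell$, and \eqref{eq:graze} forces $T+1=n$. Hence $\hat u_n(\xi_2)\ge\ell+U/4$. By \eqref{eq:wall},
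\[
v_{n+1}(\xi_2)\le\Lambda/4+2\gamma-\Lambda/2<-2U.
\]
Since $\hat u_n(\xi^+)<\ell$, there is a last point $\xi_1$ before $\xi_2$ at which $\hat u_n=\ell$. We have $T=n$ on the segment from $\xi_1$ to $\xi_2$, except at $\xi_2$. In particular $v_{n+1}(\xi_1)>0$ by \eqref{eq:graze}. By continuity, this segment contains a compact interval $I'$ that $v_{n+1}$ maps onto $[-2U,-U]$, and $\xi_2\notin I'$.

On $I'$ we have $k(\hat u_n)=\beta_nv_n+\gamma-v_{n+1}<\Lambda/2$. So $0\le\hat u_n-\ell<U/4$, and
\[
u_{n+1}-\ell=(\hat u_n-\ell)-\beta_nv_n+v_{n+1}\in[-\Lambda,-U].
\]
Thus $(I',n+1)$ is a launch.
\end{proof}

\begin{lemma}\label{lem:flight}
Let $(I,s)$ be a launch. For $\xi\in I$, put $Z=-v_s\in[U,2U]$ and $\vartheta_n=\gamma(n-s)/Z$. Then $1.8<\vartheta_T<2.3$. For $s\le n\le T$ we have $u_n\ge\ell-4U^2/\gamma$, and $u_n$ is deep when $\vartheta_n\in[0.5,1.8]$. Moreover $(I,s)$ is an approach, with $\xi^-$ and $\xi^+$ chosen so that $Z=U$ and $Z=2U$ respectively.
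\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:velocity}
|v_n-Z(\vartheta_n-1)|\le Z/100\qquad\text{whenever }s\le n\le T\text{ and }\vartheta_n\le3 .
\end{equation}
This holds at $n=s$. Suppose it holds up to $n$, so that $|v_j|\le3Z$ for $s\le j\le n$. Summing the velocities shows that $u_n-\ell$ and $\hat u_n-\ell$ both lie in the interval
\begin{equation}\label{eq:parabola}
\frac{Z^2}\gamma\Big(\frac{\vartheta_n^2}2-\vartheta_n+[-0.04,\,0.04]\Big).
\end{equation}
Here the errors in \eqref{eq:velocity} contribute at most $0.03Z^2/\gamma$. The remaining terms are $u_s-\ell$, $\gamma(n-s)/2$ and $\beta_nv_n$, and they contribute at most $\Lambda+5Z\le0.01Z^2/\gamma$.

Now let $n<T$ and $\vartheta_{n+1}\le3$. By \eqref{eq:ball},
\[
v_{n+1}-Z(\vartheta_{n+1}-1)=-\sum_{j=s}^n(1-\beta_j)v_j-\sum_{j=s}^nk(\hat u_j).
\]
Each sum has at most $3Z/\gamma$ terms. The first has absolute value at most $(3Z/\gamma)(4/n_1)(3Z)\le Z/200$. We split the second into three ranges.
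\begin{itemize}
\item If $\vartheta_j\le1/2$, then $v_j\le-1$, so $\hat u_j\le\ell-U-(j-s)$. By \eqref{eq:wall}, these terms sum to at most $1$.
\item If $1/2<\vartheta_j<3/2$, then $\hat u_j\le\ell-0.3Z^2/\gamma$ by \eqref{eq:parabola}. These terms sum to at most $(6Z/\gamma)e^{-0.3Z^2/\gamma}\le20/Z\le1$.
\item If $\vartheta_j\ge3/2$, then $v_j\ge3$. By \eqref{eq:geometric}, these terms sum to at most $4$.
\end{itemize}
Since $6\le Z/200$, this proves \eqref{eq:velocity}.

The first range above and \eqref{eq:parabola} show that $\hat u_n<\ell$ as long as $\vartheta_n\le1.8$. The interval \eqref{eq:parabola} is positive when $\vartheta_n\in[2.2,2.3)$, and $\vartheta_n$ has increments $\gamma/Z<0.1$. Hence $1.8<\vartheta_T<2.3$, and $v_T\in[0.79Z,1.31Z]\subset[U/2,\Lambda/4]$. The statements about $u_n$ follow from \eqref{eq:parabola}. Finally, $T(\xi^+)-T(\xi^-)\ge(3.6-2.3)U/\gamma\ge2$.
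\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounce}]
(a) Start from Lemma~\ref{lem:first}, and apply Lemmas~\ref{lem:rebound} and~\ref{lem:flight} alternately. This gives launches $(I_i,s_i)$ for $i\ge1$, with $I_0\supset I_1\supset\cdots$ and
\[
s_1\le7n_1+2,\qquad 0<s_{i+1}-s_i\le2.3U/\gamma+2\le2.6U/\gamma .
\]
Set $s_0=0$, and let $T_i$ be the hitting time associated with $(I_i,s_i)$. For $\xi\in I_i$ and $n\le T_i(\xi)$, the three lemmas give
\[
\ell-100\gamma n_1^2\le u_n\le\ell+\gamma .
\]
For the upper bound, note that $u_{n+1}\le\hat u_n+\gamma$ between hitting times, and that $u_{s_j}\le\ell$. Thus $|u_n|\le C_0/\gamma\le C_0/\eta$ for an absolute constant $C_0$. If $B\ge C_0/\eta$, clipping is inactive up to these times, and \eqref{eq:ball} describes \fast{} exactly.

Take $\xi\in\bigcap_iI_i$, which is non-empty by compactness. By Lemma~\ref{lem:flight}, its trajectory is deep at some time in each interval $[s_i,s_{i+1})$. With \eqref{eq:deep}, this proves the first claim.

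For the second claim, if $N\le9n_1$, use the left endpoint of $I_0$. Otherwise $N$ lies in one of the windows $[s_i+U/\gamma,\ s_i+3.6U/\gamma]$ with $i\ge1$, because consecutive windows overlap and the first starts before $9n_1$. The point of $I_i$ with $Z=2U$ is deep throughout that window.

(b) Split $\cY$ into two sets of mass $1/2$, and let $\phi$ equal $u$ on one and $-u$ on the other. Then $\KL(\pi^\star\|\pi_\phi)=\log\cosh u$, and \eqref{eq:method} becomes
\begin{equation}\label{eq:tanh}
u_{n+1}=\clip_B(\hat u_n-\eta\tanh\hat u_n).
\end{equation}
By continuity, some $u_0\in(0,1/3]$ has $\max_{n\le N}|u_n|=1/3$. For $n<N$ there is then no clipping, and $|\hat u_n|\le1$. Hence $\eta|\tanh\hat u_n|\ge2|\hat u_n|$. By induction, the signs of $u_n$ alternate and $|u_{n+1}|\ge|\hat u_n|\ge|u_n|$. So $|u_N|=1/3$, and $\log\cosh(1/3)>1/20$. This argument uses only $\beta_n\in[0,1]$, so it covers both methods.
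\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\begin{proof}
Let $z$ maximise $J$ over $\cS_B$, and write
\[
\Delta_n=J(z)-J(\phi^n),\qquad v_n=\phi^n-\phi^{n-1},\qquad \sigma=\sqrt{\eta B}\le10^{-3}.
\]
Note that $\eta\le\sigma^2$, and that $0\le\Delta_n\le4B$ by Lemma~\ref{lem:identity}.

\emph{Step 1: potentials rise slowly.}
Since $a_{\hat\phi^n}>0$,
\begin{equation}\label{eq:up}
\phi^{n+1}\le\max\{-B,\hat\phi^n+\eta\},
\end{equation}
and so $v_{n+1}\le\max\{v_n,0\}+\eta$. Where $v_n>0$, this gives $v_{n-j}\ge v_n-j\eta$ for all $j\ge0$ with $j\eta<v_n$. These indices stay positive because $v_0=0$. The sum of these consecutive velocities is at least $v_n^2/(2\eta)$ and at most $2B$. Hence $v_n\le2\sigma$.

\emph{Step 2: the Lyapunov function.}
Let $n_0$ be the first index with $t_{n_0}\ge20B/\sigma$. Fix $n\ge n_0$, and define
\begin{gather*}
\tau=\frac1{t_{n+1}},\qquad \alpha_n=\frac{t_{n+1}}{2t_n}=\frac1{2\sqrt{1-\tau}},\qquad a=a_{\hat\phi^n},\qquad d=\hat\phi^n-\phi^{n+1},\\
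p_n=v_n+\frac{\phi^{n-1}-z}{t_n},\qquad w=\beta_nv_n+\tau(\phi^n-z),\qquad q=\hat\phi^n-\tfrac32w .
\end{gather*}
Direct calculation with \eqref{eq:tn} gives
\begin{equation}\label{eq:pw}
w=\sqrt{1-\tau}\,p_n,\qquad p_{n+1}=w-d,\qquad |p_n-v_n|\le\frac\sigma{10},\qquad|w-\beta_nv_n|\le\frac\sigma{10}.
\end{equation}
It also gives $\hat\phi^n-w=(1-\tau)\phi^n+\tau z$ and $t_n^2\phi^n-t_{n-1}^2\phi^{n-1}-t_nz=t_nt_{n+1}w$. Combining these two identities,
\begin{equation}\label{eq:q}
q=(1-\alpha_n)\frac{t_n^2}{t_{n+1}^2}\,\phi^n+\alpha_n\frac{t_{n-1}^2}{t_{n+1}^2}\,\phi^{n-1}+\frac{3\tau}2\,z .
\end{equation}
This is a convex combination, and its first two weights are at least $1/3$.

At a point where $\phi^{n+1}=-B$, we have $d=(1+\beta_n)(\phi^n+B)-\beta_n(\phi^{n-1}+B)$. Therefore
\begin{equation}\label{eq:floor}
q-\phi^{n+1}\ge\tfrac13\big[(\phi^n+B)+(\phi^{n-1}+B)\big]\ge|d|/6\qquad\text{where }\phi^{n+1}=-B .
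\end{equation}

Apply Lemma~\ref{lem:compare} at $\hat\phi^n$ with $f=-d$, $g=-\frac32w$ and $\delta=1/36$. This gives
\begin{equation}\label{eq:G}
J(q)-J(\phi^{n+1})\le\int G\,\rd\nu,\qquad G=ah+q-\phi^{n+1}=ah+d-\tfrac32w .
\end{equation}
Write $h_0=e^{-d}-1+\frac32w$, so that $h\le\max\{-\delta,h_0\}$. Where $|d|\le1/6$,
\begin{equation}\label{eq:s}
h_0\le s:=\tfrac32w-d+d^2=\phi^{n+1}-q+d^2 .
\end{equation}
Define the cap and the capped kinetic term by
\[
M_n=12B+2(\phi^n+\phi^{n-1})\in[8B,16B],\qquad K_n=\min\Big\{\frac{3p_n^2}{4\eta},\,M_n\Big\}.
\]
In the next two steps we prove that, pointwise,
\begin{equation}\label{eq:pointwise}
G+K_{n+1}\le(1-\tau)K_n .
\end{equation}

\emph{Step 3: points where $3p_n^2/(4\eta)\le M_n$.}
Here $p_n^2\le64\sigma^2/3$, so \eqref{eq:pw} gives $|\frac32w|\le7\sigma<\delta$ and $|\beta_nv_n|\le5\sigma$. In particular $h=\max\{-\delta,h_0\}$.

Suppose first that $h_0\le-\delta$. Since $h_0\ge\frac32w-d$, we get $d\ge\delta-7\sigma\ge1/50$. Clipping at $B$ would force $d\le2\sigma$, so it does not occur, and hence $\eta(a-1)\ge d$. It follows that
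\[
G+K_{n+1}\le-\delta\Big(1+\frac d\eta\Big)+d+7\sigma+16B\le-\frac1{50}\Big(\frac{10^6B}{36}-1\Big)+16B\le0 .
\]

Suppose next that $h_0>-\delta$. Then $e^{-d}>1-\delta-7\sigma$, while \eqref{eq:up} gives $d\ge-5\sigma$. So $|d|\le1/6$, and \eqref{eq:s} gives $G\le(a-1)s+d^2$. We claim that $\eta(a-1)s\le ds$.
\begin{itemize}
\item Without clipping, $\eta(a-1)=d$.
\item With clipping at $B$, $\eta(a-1)\le d$, and $s\ge0$ because $q\le B$.
\item With clipping at $-B$, $\eta(a-1)\ge d$, and $s\le0$ by \eqref{eq:floor}.
\end{itemize}
Using $d+\eta\le1/4$ and \eqref{eq:pw}, we conclude that
\[
G\le\frac{\frac32wd-d^2+d^3}\eta+d^2\le\frac3{4\eta}\big[w^2-(w-d)^2\big]\le(1-\tau)K_n-K_{n+1}.
\]

\emph{Step 4: points where $3p_n^2/(4\eta)>M_n$.}
Here $|p_n|>3.2\sigma$. Step 1 and \eqref{eq:pw} give $p_n\le2.1\sigma$, so $p_n<-3.2\sigma$. Thus $v_n$, $w$ and $\beta_nv_n$ are all at most $-3\sigma$, and \eqref{eq:up} gives $\phi^{n+1}\le\phi^n$.

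We check that $h\le0$. If $d\ge-\eta$, then $h_0\le e^\eta-1-4\sigma\le0$. If $d<-\eta$, then $\phi^{n+1}=-B$ by \eqref{eq:up}, so \eqref{eq:floor} applies. When $d\ge-1/6$, it gives $h_0\le s\le0$. When $d<-1/6$, it gives $g-f\ge\delta$, and also $g\ge f\ge\delta$, so that $h=-\delta$.

By \eqref{eq:q} and $\phi^n\le\phi^{n-1}$, we now have $G\le q-\phi^{n+1}\le\phi^{n-1}-\phi^{n+1}+3\tau B$. Therefore
\[
G+M_{n+1}-(1-\tau)M_n\le\phi^{n+1}-\phi^{n-1}+19\tau B\le v_n+\sigma\le0 .
\]
This completes the proof of \eqref{eq:pointwise}.

\emph{Step 5: telescoping.}
Concavity of $J$, together with \eqref{eq:q}, \eqref{eq:G} and \eqref{eq:pointwise}, gives
\[
t_{n+1}^2\Delta_{n+1}+t_{n+1}^2\int K_{n+1}\,\rd\nu\le(1-\alpha_n)t_n^2\Delta_n+\alpha_nt_{n-1}^2\Delta_{n-1}+t_n^2\int K_n\,\rd\nu .
\]
Since $\alpha_{n+1}\le\alpha_n$, the quantity
\[
L_n=t_n^2\Delta_n+\alpha_nt_{n-1}^2\Delta_{n-1}+t_n^2\int K_n\,\rd\nu
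\]
is non-increasing for $n\ge n_0$. We have $t_{n_0}\le21B/\sigma$, so $L_{n_0}\le24B\,t_{n_0}^2\le10584\,B^2/\eta$. Hence $t_N^2\Delta_N\le10584\,B^2/\eta$ for $N\ge n_0$. The same bound holds for $N<n_0$ because $\Delta_N\le4B$. The theorem follows from $t_N\ge(N+1)/2$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

\begin{proof}
Let $p=1$ for \plain{} and $p=2$ for \fast{}, and set $\rho=\min\{1,B/(4\eta N^p)\}$. Take $\varepsilon=1$, and let $\mu$ and $\nu$ be uniform on $[0,1]$. Split $\cY$ into halves $Y_+,Y_-$. Split $\cX$ into $X_0,X_+,X_-$, with masses $\rho$, $(1-\rho)/2$ and $(1-\rho)/2$. Let $c=2L$ on $X_+\times Y_-$ and on $X_-\times Y_+$, and let $c=0$ elsewhere. By symmetry $\phi^\star=0$. For $\phi=\pm u$ on $Y_\pm$, the error is
\[
F(u)=\rho\log\cosh u+\frac{1-\rho}2\log\frac{\cosh(u+L)\cosh(u-L)}{\cosh^2L}\ge\rho\log\cosh u ,
\]
and the iteration is $u_{n+1}=\clip_B(\hat u_n-\eta F'(\hat u_n))$.

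Choose $L$ so large that $|F'|\le2\rho$ on $[-3B,3B]$, and start at $u_0=B$. Then $|u_{n+1}-u_n|\le\beta_n|u_n-u_{n-1}|+2\rho\eta$, so $|u_N-B|\le2\rho\eta N^p\le B/2$. Hence $F(u_N)\ge\rho\log\cosh(B/2)\ge\rho B/10$.
\end{proof}

\subsection{Proofs for the statements in Section~\ref{sec:plain}}\label{app:plain}

\subsubsection{Proof of Lemma~\ref{lem:scalar}}

\begin{proof}
Expanding, and using $R\ge S^2$, the left side of \eqref{eq:scalar} equals
\begin{equation}\label{eq:expand}
\tfrac12bR(a)-S(a)+b\log b-\tfrac32b+2\ \ge\ \tfrac12bS(a)^2-S(a)+b\log b-\tfrac32b+2 .
\end{equation}
If $a,b\le1$, then $S(a)\le1$, and $s\mapsto\frac12bs^2-s$ is decreasing on $[0,1]$. So the right side is at least $\kappa(b,1)\ge0$, which is the second assertion.

In general, the right side of \eqref{eq:expand} is at least $b-P(b)$, where
\[
P(b)=\max_{0\le s\le8/3}\Big(s-\frac{bs^2}2\Big)+\frac52b-2-b\log b=
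\begin{cases}\frac1{2b}+\frac52b-2-b\log b,&b\ge\frac38,\\[2pt] \frac23-\frac{19}{18}b-b\log b,&b\le\frac38 .\end{cases}
\]
So \eqref{eq:scalar} follows once we show that $P\le S$. For $b\ge3/8$, put $W(b)=b-P(b)$ and $E(b)=(b+1)\log b-2(b-1)$. Both functions and their first derivatives vanish at $1$, and direct calculation gives
\begin{equation}\label{eq:WE}
E''=\frac{b-1}{b^2},\qquad W''=\Big(1+\frac1b\Big)E'',\qquad R-P^2=2(b-1)E-W^2 .
\end{equation}

\emph{Case $b\ge1$.} By \eqref{eq:WE}, $0\le W\le2E$. If $W\le b-1$, then $P^2\le R$. Otherwise $P<1\le\sqrt R$. It remains to check that $P\le8/3$. For $b\ge3$ we have $P\le\frac16+e^{3/2}-2<\frac83$. On $[1,3]$, $P$ is concave with $P'(3)>0$, so $P\le P(3)$.

\emph{Case $3/8\le b\le1$.} By \eqref{eq:WE}, $W,E\le0$ and $|W|\le4|E|$. The function $|W|$ is convex, it vanishes at $1$, and $|W(3/8)|<0.27<5/16$. Hence $|W|\le(1-b)/2$. This gives both $P^2\le R$ and $P=b+|W|\le1$.

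\emph{Case $b\le3/8$.} Maximising over $b$ gives $P\le\frac23+e^{-37/18}<1$. Put $x=3/8-b$. Since $P$ is concave, its tangent at $3/8$ gives $P\le0.64+1.1x$. Since $R''\ge14$ here, Taylor's theorem gives $R\ge0.46+\frac43x+7x^2$. Therefore $R-(0.64+1.1x)^2\ge0.05-0.08x>0$, and $P\le\sqrt R$. This proves \eqref{eq:scalar}.

We turn to the properties of $V$. We have $R(1)=1$ and $(R-a^2)'=-2(a-1)^2/a\le0$. So $a\le S\le1$ on $(0,1]$, and $a-1\le V\le0$ there. For $a\ge1$, the function $R-(2-1/a)^2$ vanishes at $1$ and has derivative $(2-1/a)(2-2/a^2)\ge0$. Thus $(\sqrt R)'\le1$, and $V=\max\{a-\sqrt R,\ a-8/3\}$ is non-decreasing, with $0\le V\le a-1$.

For the quadratic bounds, \eqref{eq:scalar} with $a=1$ gives $V(b)\le\kappa(b,1)\le(b-1)^2$. The second assertion with $b=a\le1$ gives $V(a)\ge-2(a-1)^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:plain}}

For parts (a) and (b) we allow $\eta$ to be a positive function, and write $\bar\eta=\sup\eta<2$. Put $a_n=a_{\phi^n}$, and define $r_n$ by
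\[
\phi^n-\phi^{n+1}=\eta(r_n-1).
\]
Then $r_n$ lies between $1$ and $a_n$, and it equals $a_n$ where there is no clipping. We first show that \eqref{eq:scalar} survives clipping.

\begin{lemma}\label{lem:clipped}
With $(a,r,b,s)=(a_n,r_n,a_{n+1},r_{n+1})$, we have pointwise
\[
2(r-1)(b-1)+\kappa(b,a)+V(r)\ge V(s).
\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:scalar}, and the fact that $\kappa(b,a)\ge\kappa(b,r)$ whenever $r$ lies between $a$ and $b$.

\emph{Case $a\le1\le b$.} Here $\kappa(b,a)\ge\kappa(b,r)$ and $V(s)\le V(b)$. Apply \eqref{eq:scalar} to $(r,b)$.

\emph{Case $a>1$, $b\ge1$.} If $r=a$, apply \eqref{eq:scalar} and $V(s)\le V(b)$. Otherwise $\phi^{n+1}=-B$. Then $s=1$, so $V(s)=0$, while every term on the left is non-negative.

\emph{Case $a\le1$, $b<1$.} Here $V(s)\le0$. If $b\ge r$, then $\kappa(b,a)\ge\kappa(b,r)$, and the left side is non-negative by Lemma~\ref{lem:scalar}. If $b<r$, then $2(r-1)(b-1)\ge2(r-1)^2\ge-V(r)$.

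\emph{Case $a>1>b$.} Here $\kappa(b,a)\ge\kappa(b,r)$. If $s=b$, apply \eqref{eq:scalar} to $(r,b)$. Otherwise $\phi^{n+2}=B\ge\phi^n$, so $0<b<s\le2-r$. For $0<t\le2-r$, the derivative of $t\mapsto2(r-1)(t-1)+\kappa(t,r)$ is at most $2(r-1)+\log\frac{2-r}r\le0$. We may therefore replace $b$ by $s$, and apply \eqref{eq:scalar} to $(r,s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Keep the notation of Lemma~\ref{lem:clipped}, and put $x=(r-1)/2>-1$. Minimising over $b$, and then using $e^{-x}\le1/(1+x)$, we get
\begin{equation}\label{eq:half}
x(b-1)+\kappa(b,a)\ge a(1-e^{-x})-x\ge\frac{x(a-1-x)}{1+x}\ge\frac16|a-1|\min\{|r-1|,1\}.
\end{equation}
The last step uses that $x$ lies between $0$ and $(a-1)/2$.

Let $\theta_1=\eta(4+\eta)/12$ and $\theta_2=\eta(2-\eta)/3$. Then
\[
2\theta_1+\tfrac12\theta_2=\eta,\qquad\theta_1+\theta_2=\eta-\eta^2/4\le1,\qquad\theta_1\le\eta/2 .
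\]
Let $\Delta_n=\max_{\cS_B}J-J(\phi^n)$ if $B<\infty$, and $\Delta_n=J(\phi^\star)-J(\phi^n)$ if $B=\infty$. Define
\[
L_n=\Delta_n+\int\theta_1V(r_n)\,\rd\nu,\qquad D_n=\int\eta\,|a_n-1|\min\{|r_n-1|,1\}\,\rd\nu\le2\bar\eta .
\]
By Lemma~\ref{lem:identity}, $\Delta_n-\Delta_{n+1}\ge\int[\eta(r-1)(b-1)+\kappa(b,a)]\,\rd\nu$. We bound the integrand using Lemma~\ref{lem:clipped} with weight $\theta_1$ and \eqref{eq:half} with weight $\theta_2$. Together with the bound on $|V|$, this gives
\begin{equation}\label{eq:lyap}
L_n-L_{n+1}\ge\frac{2-\bar\eta}{18}D_n,\qquad|L_n-\Delta_n|\le D_n .
\end{equation}
Thus $L_n$ is non-increasing and bounded below, so $\sum_nD_n<\infty$. Consequently $\Delta_n$ and $L_n$ converge to the same limit, and $L_n\ge0$ for all $n$. Then \eqref{eq:lyap} also gives
\begin{equation}\label{eq:DeltaL}
\Delta_n\le L_n+D_n\le\frac{20L_n}{2-\bar\eta}.
\end{equation}

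(a) Now $\eta$ is constant. Let $\rho=\phi^n+B$ where $a_n>1$, and $\rho=B-\phi^n$ elsewhere, so that $\rho\le2B$. Lemma~\ref{lem:identity} gives $\Delta_n\le\int|a_n-1|\rho\,\rd\nu$. Also
\[
\min\{|r_n-1|,1\}=\min\{|a_n-1|,\ \rho/\eta,\ 1\}.
\]
Where this minimum equals $\rho/\eta$ or $1$, $\rho$ is at most $2B$ times the minimum. On the remaining set we use the Cauchy--Schwarz inequality. With $\bar D=D_n/\eta\le2$, we obtain
\[
\Delta_n\le2B\big(\bar D+\sqrt{\bar D}\big),\qquad L_n\le\Delta_n+2\bar D\le8B\sqrt{\bar D}.
\]
By \eqref{eq:lyap}, $L_n-L_{n+1}\ge\eta(2-\eta)L_n^2/(1152B^2)$. Telescoping $1/L_n$ gives $L_N\le1152B^2/(\eta(2-\eta)N)$, and \eqref{eq:DeltaL} finishes the proof.

(b) Here $r_n=a_n$. The iterates are in $L^1(\nu)$ and rise by at most $\bar\eta$ in each step, so Lemma~\ref{lem:identity} applies to them.

Suppose first that $\eta$ is constant. Splitting according to whether $|a_n-1|\le1$ gives $\|a_n-1\|_{L^1(\nu)}^2\le6D_n/\eta$. Applying Lemma~\ref{lem:identity} and \eqref{eq:half} to one step of size $1/2$ from $\phi^0$ gives $D_0/\eta\le6\Delta_0$. Hence $L_0\le13\Delta_0$, and summing \eqref{eq:lyap} proves the stated bound.

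It remains to show that $\liminf_n\Delta_n=0$ for general $\eta$. We adapt the subsequence argument of \citet{jones}. For $\psi\in L^\infty(\nu)$, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:jones}
J(\psi)-J(\phi^n)\le\int(a_n-1)(\phi^0-\psi)\,\rd\nu-\int\eta\sum_{j<n}(a_n-1)(a_j-1)\,\rd\nu .
\end{equation}
Since $D_n\to0$ and $\eta>0$, we have $a_n\to1$ in measure, and hence in $L^1(\nu)$ by Scheff\'e's lemma. So the first term tends to zero.

Write $a_j-1=f_j+g_j$, where $f_j=\min\{a_j-1,1\}\in[-1,1]$ and $g_j\ge0$. Then $\int\eta f_j^2\,\rd\nu\le D_j$ and $\int\eta g_j\,\rd\nu\le D_j$. Moreover
\[
-(a_n-1)(a_j-1)\le|f_n||f_j|+g_n+|f_n|g_j .
\]
The second term of \eqref{eq:jones}, with its sign, is therefore at most
\[
\Big(nD_n\sum_{j\ge0}D_j\Big)^{1/2}+nD_n+\int|f_n|\sum_{j\ge0}\eta g_j\,\rd\nu .
\]
The integral tends to zero by dominated convergence. Since $\sum_nD_n<\infty$, we have $nD_n\to0$ along a subsequence. Hence $\lim_nJ(\phi^n)\ge J(\psi)$.

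Finally take $\psi=\clip_M(\phi^\star)$ and let $M\to\infty$. We have $e^\psi\le1+e^{\phi^\star}$, so $\psi^+\to(\phi^\star)^+$ pointwise and $\psi^+\le\log(1+e^{(\phi^\star)^+})\in L^1(\mu)$. Fatou's lemma gives $\liminf_MJ(\psi)\ge J(\phi^\star)$. Thus $\KL(\pi^\star\|\pi^n)=\Delta_n\to0$.

(c) Use \eqref{eq:tanh} with $\beta_n=0$. For $\eta>2$ there is $u_\eta>0$ with $\eta\tanh u_\eta=2u_\eta$. Let $u=\min\{B,u_\eta\}$. Then $\clip_B(u-\eta\tanh u)=-u$. So the iterates alternate between $u$ and $-u$, with constant error $\log\cosh u>0$.
\end{proof}

\end{document}
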